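# The Price of Robustness Auditing for Linear Regression: Tight Matrix–Vector Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A well-conditioned least squares regression can be fitted with logarithmically many matrix–vector products with its $n\times d$ design matrix. We ask how many products it takes to certify that the fit survives the removal of any $k$ samples. On random data, the ACRE algorithm of Rubinstein and Hopkins gives certificates tight up to $1+o(1)$ for $k$ up to about $\min\{n/\sqrt d,\,n^2/d^2\}$, in time $\tilde O(n^2d)$. We show that on standard Gaussian data, throughout this range, the number of products required is
$$\tilde\Theta\big(1+k\,(d/n)^{3/2}\big).$$
The lower bound is unconditional. It applies to adaptive randomized algorithms with unlimited time and memory, and it rules out every finite certificate. The upper bound is a new randomized auditor whose output is valid with high probability on every dataset. On standard Gaussian data it covers all of ACRE's range with $\tilde O(d^{1/4})$ products and $\tilde O(nd^{5/4})$ time. The exponent $1/4$ in the number of products cannot be improved.

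## 1 Introduction

Let $X\in\mathbb R^{n\times d}$ have full column rank, let $Y\in\mathbb R^n$, and let $\beta_S$ be the ordinary least squares (OLS) fit on the samples in $S\subseteq[n]$. For a direction $e$, a robustness audit [BGM20] bounds
$$\Delta_k=\max_{|S|=n-k}\langle e,\beta_{[n]}-\beta_S\rangle .$$
Rubinstein and Hopkins [RH24] showed that $\Delta_k$ can be bounded tightly and efficiently in high dimension. Their algorithm, ACRE, works with several $n\times n$ matrices, and they report that storing these is its practical bottleneck. The regression itself needs nothing of that size. This raises a question:

> *Must auditing a regression cost more than fitting it?*

Large regressions are usually fitted by iterative methods, which touch the data only through matrix–vector products. Influence scores and approximate leverage scores are computed in the same way. We therefore measure cost in products.

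**Problem 1 (Auditing from Products).** An *auditor* is a randomized algorithm that receives $Y,e,k$, adaptively requests products $Xa$ or $X^\top b$, and returns $L,U\in[-\infty,\infty]$. It is *sound* if, on every input, $L\le\Delta_k\le U$ with probability at least $2/3$. How many products does a sound auditor need to achieve $U/L=1+o(1)$ on random data?

**Data Models.** As in [RH24], the labels are $Y\sim\mathcal N(X\beta_{\rm gt},I_n)$, and the rows $X_i$ are iid with mean zero and a nonsingular covariance $\Gamma$.

- The data are *well-behaved* if $\Pr[|\langle v,\Gamma^{-1/2}X_i\rangle|>t]\le\exp(-\Omega(t^C))$ for some constant $C>0$ and all unit vectors $v$.
- They are *Gaussian* if $X_i\sim\mathcal N(0,\Gamma)$.
- They are *standard Gaussian* if, in addition, $\Gamma=I$ and both $e$ and $\beta_{\rm gt}$ are the first coordinate vector.

We write $a\ll b$ when $a\le b/\log^Cn$ for a sufficiently large constant $C$. ACRE achieves $U/L=1+o(1)$ on well-behaved data when
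$$k\ll\min\{n/\sqrt d,\ n^2/d^2\}.\tag{1}$$

### 1.1 Our Contributions

The answer to Problem 1 is governed by
$$\kappa=k\,(d/n)^{3/2}.$$
Our main result is a lower bound.

**Theorem 1.1 (Lower Bound).** *Let $d\le n/2$, $k\le n/4$ and*
$$1\le q\le\frac{\min\{\kappa,\sqrt{kd/n}\}}{\log^4n}.$$
*On standard Gaussian data, every sound auditor that uses at most $q$ products returns $U=+\infty$ with probability at least $2/3-o(1)$.*

We match it with an algorithm, SPARE (**S**parse-**P**robe **A**lgorithm for **R**obustness **E**valuation). SPARE only runs auxiliary regressions on $X$. A *solve* is one application of $X(X^\top X)^{-1}$ or $X(X^\top X)^{-1}X^\top$ to a vector.

**Theorem 1.2 (Correctness and Tightness of SPARE).** *Given an integer $1\le q\le n$, SPARE uses $O(q\log^3n)$ solves, $\tilde O(nq)$ further time and $O(n)$ further memory. On every input, its bounds are valid with probability $1-O(1/n)$. If $d,k\ll n$, then $U/L=1+o(1)$ with high probability in each of these cases:*

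1. *the data are Gaussian and $\kappa\ll1$;*
2. *the data are Gaussian, $k\ll n/\sqrt d$ and $\kappa\ll q$;*
3. *the data are well-behaved, $k\ll n/\sqrt d$ and $kd/n\ll q$.*

*A variant uses $\tilde O(q)$ products and no solves. It has the same validity guarantee, and it is tight in the same cases when $\Gamma=I$ and $\|\beta_{\rm gt}\|\le n^{O(1)}$.*

We have $\kappa\le\sqrt{kd/n}$ exactly when $k\le n^2/d^2$, so the two theorems meet on all of ACRE's range.

**Corollary 1.3.** *In the range (1), a sound and $(1+o(1))$-tight audit of standard Gaussian data takes $\tilde\Theta(1+\kappa)$ products.*

**Relationship of $k$, $d$, and $n$.** At the top of the range (1), $\kappa$ is $\tilde\Theta(\min\{d/\sqrt n,\sqrt{n/d}\})$. This peaks at $\tilde\Theta(d^{1/4})$, when $n=d^{3/2}$.

The theorems also say when an audit is as cheap as a fit, even outside (1). For all $d,k\ll n$, polylogarithmically many products suffice if $k\ll(n/d)^{3/2}$. Polynomially many are necessary if $k$ exceeds $(n/d)^{3/2}$ by a polynomial factor, because $kd/n\ge\kappa$. For statistical significance the relevant scale is $k\approx\sqrt n$, and there the transition is at $n\approx d^{3/2}$.

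**Scope.** Theorem 1.1 counts products, so it is not a time lower bound for algorithms that read the entries of $X$. Unlike ACRE, SPARE is randomized, and its $o(1)$ term decays more slowly. Randomness is necessary: a deterministic auditor needs $d-1$ products even for $k=1$ (Section 5.7).

### 1.2 Prior Work and Future Directions

**Prior Work.** Certified auditing was developed in [MR22, FH23, RH24]. The hardness result of [MR22] is conditional and concerns worst-case data. The true size of $\Delta_k$ on random data is studied in [AFN25]. Recent fast methods search for influential sets [WAN26], or optimize exactly with the residualized inputs held fixed [KK26]. They do not certify $\Delta_k$ on arbitrary inputs.

Our certificate bounds a sparse singular value. Sum-of-squares methods do this on Gaussian matrices for $k$ up to about $n^{3/2}/d^{1+\varepsilon}$, in time $n^{O(1/\varepsilon)}$ [DHPT24], following [BBH+12]. Fast spectral methods recover a planted sparse vector without certifying its absence [HSSS16, MW21], and low-degree polynomials fail beyond $n^{3/2}/d$ [MW21]. The fast sparse PCA certificates of [IP26] address subpolynomial $k$. Our lower bound applies well below the low-degree threshold.

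Matrix–vector lower bounds are known for eigenvalue and regression problems [SER17, BHSW20, CDL+23]. They rely on rotationally invariant instances, whereas sample removal singles out a basis. Dudeja and Hsu [DH22] prove tradeoffs for non-Gaussian component analysis that require bounded memory. We know of no earlier product lower bound for auditing or for a sparse vector planted in a random subspace.

Several of our ingredients are borrowed:

- The hard instance combines the planted sparse vector model with the perturbation in [RH24, Claim B.1], which makes a sparse feature brittle.
- Section 5 uses the Gaussian channel martingales familiar from stochastic localization [Eld13].
- SPARE uses contractions of the fourth cumulant, as in independent component analysis [CS93]. It also uses subsampling at geometric rates [IW05] and sketched leverage scores [SS08].

**Future Directions.** Two gaps remain. For $k>n^2/d^2$ our lower bound is $\tilde\Omega(\sqrt{kd/n})$, which falls short of $\kappa$. For the full well-behaved class, the worst-case cost of covering (1) lies between $\tilde\Omega(d^{1/4})$ and $\tilde O(d^{1/2})$ products when $\Gamma=I$.

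### 1.3 Organization of this Paper

Section 2 fixes notation. Section 3 presents SPARE and proves its correctness, and Section 4 proves its tightness. Section 5 proves Theorem 1.1 and can be read independently of Sections 3 and 4.

## 2 Preliminaries

Let $\ell=\log n$. The notation $\tilde O$ hides powers of $\ell$. Let $P_T$ be the projection onto the coordinates in $T$, and set
$$\Sigma=X^\top X,\qquad H=X\Sigma^{-1}X^\top,\qquad R=(I-H)Y,\qquad Z=X\Sigma^{-1}e.$$
Let $A_k$ be the sum of the $k$ largest influence scores $Z_iR_i$, and let $\delta_k=\max_{|T|=k}\|H_{TT}\|$.

If $\delta_k<1$, every removal of $k$ samples leaves a unique fit. By the Woodbury identity, removing $T$ lowers $\langle e,\beta\rangle$ by $Z_T^\top(I-H_{TT})^{-1}R_T$. Hence
$$\delta_k\le\tfrac12\quad\Longrightarrow\quad|\Delta_k-A_k|\le2\delta_k\,k\|Z\|_\infty\|R\|_\infty.\tag{2}$$

**Fact 2.1** ([RH24, Claims 7.3 and 7.7–7.9]). *For well-behaved data with $d,k\ll n$, with high probability*
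$$\max_iH_{ii}=\tilde O(d/n),\qquad\max_{i\ne j}|H_{ij}|=\tilde O(\sqrt d/n),\qquad k\|Z\|_\infty\|R\|_\infty\le\tilde O(1)\cdot A_k.$$
*If $\Gamma=I$, then also $\|\Sigma/n-I\|=o(1)$.*

We also use the power method. With $O(\ell)$ applications of a symmetric matrix $M$, it returns a number in $[\|M\|,2\|M\|]$ with probability $1-n^{-10}$.

## 3 SPARE: Certifying Robustness with Few Regressions

### 3.1 Probing for a Concentrated Vector

By (2), it suffices to bound $\delta=\delta_k$. Choose $T$ attaining it, let $\phi$ be a top unit eigenvector of $H_{TT}$ padded with zeros, and put $u=H\phi/\sqrt\delta$. Then
$$Hu=u,\qquad\|u\|=1,\qquad\|u_T\|^2=\delta,\qquad H_{TT}u_T=\delta u_T.\tag{3}$$
To look for such a vector, take a *probe* $b\in\mathbb R^n$ and a set $J\subseteq[n]$. Compute the fitted values $y=Hb$, and define
$$M(b,J)=H\operatorname{diag}\big(y_j^2\,1_{j\notin J}\big)H-\frac{\|y\|^2}{n}H-\frac2n\,yy^\top .$$
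Applying this matrix costs two solves.

The idea is that a sparse probe which hits $T$ inflates $y_j^2$ on the rest of $T$, and this shows up in $u^\top Mu$. On Gaussian data, the two subtracted terms reduce the background by a factor $\sqrt{d/n}$.

### 3.2 Algorithm

Let $C$ be a large absolute constant and $N=\lceil C\ell\rceil$. All matrix norms below are estimated by the power method.

**Algorithm 1 (SPARE).**

1. Draw $N$ probes $g\sim\mathcal N(0,I_n)$. Over these probes, set $h=\max\|Hg\|_\infty^2$ and $\theta_0=\max\|M(g,\emptyset)\|$.
2. For each power of two $m\in[h^{-1/2},k]$, let $p=1/(16qm)$. Draw $qN$ probes $b$ with iid entries, equal to $\pm1$ with probability $p/2$ each and $0$ otherwise. Set $\theta_m=\max\|M(b,\operatorname{supp}b)\|$.
3. Set $\hat\delta=\min\{\delta',\delta''\}$, where an empty maximum is zero and
$$\delta'=\sqrt{k(8\theta_0+3/n)},\qquad\delta''=C\ell\sqrt h+C\ell\Big(\frac{k^2h}{n}+\frac{kh^2}{q}+k\max_m m\theta_m\Big)^{1/3}.$$
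4. If $\hat\delta\le1/2$, return $U,L=A_k\pm2\hat\delta k\|Z\|_\infty\|R\|_\infty$. Otherwise return $\pm\infty$.

There are $O(q\ell^2)$ probes, and they can be processed one at a time. This gives the resource bounds in Theorem 1.2.

### 3.3 Correctness

Fix any input, and let $u,T,\delta$ be as in (3). By (2), validity follows from the next two claims.

**Claim 3.1.** *With probability $1-O(1/n)$, $\delta\le\delta'$.*

*Proof.* We have $u^\top M(g,\emptyset)u=g^\top Qg$, where
$$Q=H\operatorname{diag}(u_j^2)H-H/n-2uu^\top/n.$$
The top eigenvalue $\lambda$ of $Q$ is at least $u^\top Qu=\|u\|_4^4-3/n\ge\delta^2/k-3/n$. Moreover, $g^\top Qg$ is $\lambda\chi_1^2$ plus an independent variable. The $\chi_1^2$ law gives mass less than $1/2$ to every interval of length $1/4$, so $|g^\top Qg|\ge\lambda/8$ with probability at least $1/2$. With $N$ probes, $\theta_0\ge\lambda/8$ with probability $1-O(1/n)$. ∎

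**Claim 3.2.** *With probability $1-O(1/n)$, $\delta\le\delta''$.*

*Proof.* Since $(Hg)_i\sim\mathcal N(0,H_{ii})$, we have $h\ge\max_iH_{ii}$ with probability $1-O(1/n)$. Fix such an $h$, and note that $u_i^2=\langle He_i,u\rangle^2\le h$. We may assume
$$\delta>C\ell\sqrt h,\qquad\delta^3>(C\ell)^3\big(k^2h/n+kh^2/q\big),\tag{4}$$
since otherwise there is nothing to prove. In particular $h\le\delta/2$.

Sort the values $u_i^2$ for $i\in T$. They sum to $\delta$, so for some $j$ the $j$th largest is at least $\delta/(2\ell j)$. Thus there are a power of two $m\le k$ and a set $I\subseteq T$ of size $m$ on which $u_i^2\ge\delta/(4\ell m)$. Since $u_i^2\le h$, (4) gives $m\ge h^{-1/2}$, so the algorithm tries this $m$.

For $i\in I$, (3) gives $\sum_{j\in T\setminus\{i\}}H_{ij}u_j=(\delta-H_{ii})u_i$. By Cauchy–Schwarz,
$$c_i:=\sum_{j\in T\setminus\{i\}}u_j^2H_{ij}^2\ \ge\ \gamma:=\frac{\delta^3}{16\ell km}.$$

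Let $\Phi(b)=u^\top M(b,\operatorname{supp}b)u$. Let $b^0$ be the probe with its coordinates in $I$ set to zero, and let $J^0$ be its support. Expanding the squares, the second difference $\Phi_i=\frac12\big(\Phi(b^0+e_i)+\Phi(b^0-e_i)\big)-\Phi(b^0)$ satisfies
$$\begin{aligned}\Phi_i&=\sum_{j\notin J^0\cup\{i\}}u_j^2H_{ij}^2-u_i^2(Hb^0)_i^2-\frac{H_{ii}+2u_i^2}{n}\\&\ge c_i-\Big[\sum_{j\in J^0\cap T}u_j^2H_{ij}^2+h\,(Hb^0)_i^2+\frac{3h}{n}\Big].\end{aligned}$$
The bracket is nonnegative. Its expectation is at most $pc_i+ph^2+3h/n$, which is at most $c_i/4$ by (4). By Markov's inequality, $\Phi_i\ge\gamma/2$ with probability at least $1/2$. Call $i$ *useful* in that case.

If $i$ is useful, then $|\Phi|\ge\gamma/4$ at one of $b^0$, $b^0+e_i$ and $b^0-e_i$. Given $b^0$, the probe equals $b^0$ with probability at least $1/2\ge mp/4$. It equals each $b^0\pm e_i$ with probability at least $p/4$. So the conditional probability of $|\Phi(b)|\ge\gamma/4$ is at least $p/4$ times the number of useful indices.

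On average this is at least $pm/8=1/(128q)$. Therefore, with probability $1-O(1/n)$, one of the $qN$ probes gives $\theta_m\ge\gamma/4$. This means $\delta^3\le64\ell km\theta_m$. ∎

## 4 Tightness of SPARE

Throughout this section $d,k\ll n$. By Fact 2.1, it suffices to show $\hat\delta\ll1$. The same fact gives $h=\tilde O(d/n)$ with high probability.

### 4.1 Well-Behaved Data

For a sparse probe with support $J$, write $y_j=H_{jj}b_j+\sum_{i\ne j}H_{ij}b_i$. The sum has variance at most $pH_{jj}$ and terms of size $\tilde O(\sqrt d/n)$. By Bernstein's inequality, its square is $\tilde O(pd/n+d/n^2)$, simultaneously for all $j$ and all probes. Also $|J|=\tilde O(pn+1)$. Hence
$$\|M(b,J)\|\le\max_{j\notin J}y_j^2+3\|y\|^2/n=\tilde O(pd/n+d/n^2).$$
It follows that
$$\delta''=\tilde O\Big(\sqrt{d/n}+\big(k^2d/n^2+kd/(nq)\big)^{1/3}\Big),$$
which proves case 3.

### 4.2 Gaussian Data

**Claim 4.1.** *Fix $b$ and $J$ with $|J|=\tilde O(\sqrt{nd})$ and $\max_{j\notin J}|b_j|=\tilde O(\|b\|/\sqrt n)$. For Gaussian data, with probability $1-n^{-10}$,*
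$$\|M(b,J)\|=\tilde O\Big(\frac{\|b\|^2}{n}\,(d/n)^{3/2}\Big).$$

*Proof.* Normalize $\|b\|=1$, and let $\epsilon=\sqrt{d/n}$. The column space $V$ of $X$ is uniformly random, so $\nu=\|Hb\|^2=\tilde O(\epsilon^2)$. Write
$$a=Hb/\|Hb\|=\sqrt\nu\,b+\sqrt{1-\nu}\,w.$$
By rotational invariance, $w$ is a uniform unit vector in $b^\perp$. Given $a$, the space $V'=V\cap a^\perp$ is a uniform $(d-1)$-dimensional subspace of $\{a,b\}^\perp$. With $F=\operatorname{diag}(na_j^21_{j\notin J}-1)$, we have
$$M(b,J)=\frac\nu n\,(HFH-2aa^\top).$$

Realize $w$ as the normalized projection of a standard Gaussian vector $g$ onto $b^\perp$. Then $\sqrt n\,a_j=g_j+\tilde O(\epsilon)$ for $j\notin J$. The empirical second and fourth moments of $g$ are within $\tilde O(n^{-1/2})$ of $1$ and $3$, and $|J|/n=\tilde O(\epsilon)$. Therefore
$$\|F\|=\tilde O(1),\qquad|\operatorname{tr}F|/n=\tilde O(\epsilon),\qquad a^\top Fa=2+\tilde O(\epsilon).$$

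Condition on $a$, and let $P'$ project onto $V'$. The vector $P'Fa$ is a random projection of a fixed vector, so it has norm $\tilde O(\epsilon)$. For a uniform unit vector $v\perp a,b$, the form $v^\top Fv$ has mean $\tilde O(\epsilon)$. By concentration on the sphere, it is subgaussian at scale $O(\|F\|/\sqrt n)$. A union bound over a $1/4$-net of size at most $9^d$ gives $\|P'FP'\|=\tilde O(\epsilon)$.

Since $H=aa^\top+P'$, these bounds give $\|HFH-2aa^\top\|=\tilde O(\epsilon)$. ∎

We may draw the probes for every $m$ in advance, independently of $X$. The sparse probes that are used have $p\le\sqrt h=\tilde O(\sqrt{d/n})$. So with high probability every probe used meets the hypotheses of Claim 4.1. We get $\theta_0=\tilde O((d/n)^{3/2})$ and $\theta_m=\tilde O((p+1/n)(d/n)^{3/2})$, and hence
$$\delta'=\tilde O\big(\sqrt{\kappa+k/n}\big),\qquad\delta''=\tilde O\Big(\sqrt{d/n}+\big(k^2d/n^2+\kappa/q\big)^{1/3}\Big).$$
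This proves cases 1 and 2.

### 4.3 Replacing Solves by Products

The variant first uses the power method to certify $\|\Sigma/n-I\|\le1/2$, and returns $\pm\infty$ if it cannot. It then replaces $\Sigma^{-1}$ by the first $O(\ell)$ terms of $n^{-1}\sum_j(I-\Sigma/n)^j$.

For any desired constant $C'$, this changes $H$, $Z$ and $R$ in norm by at most $n^{-C'}$, $n^{-C'}\|e\|$ and $n^{-C'}\|Y\|$. It changes $\|Hb\|_\infty^2$ and $\|M(b,J)\|$ by $O(n^{-C'}\|b\|^2)$. We round $h$ and the $\theta$'s up, and widen the final interval, by the resulting error bounds. This preserves validity.

When $\Gamma=I$ and $\|\beta_{\rm gt}\|\le n^{O(1)}$, the initial test passes by Fact 2.1. The errors are then negligible compared with $A_k\ge n^{-O(1)}\|e\|$. This completes the proof of Theorem 1.2.

## 5 The Lower Bound

Write $X=(X^{(1)}\mid G)$, where $X^{(1)}$ is the feature of interest. The controls $G$ are independent of $(X^{(1)},Y)$, and we give the auditor $X^{(1)}$ for free. In this section only, $d$ denotes the number of columns of $G$. This shift by one affects only constants.

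We write $W=O_P(a)$ if $W/a$ is bounded in probability, and $W=o_P(a)$ if $W/a\to0$ in probability. Our estimates hold along every sequence of algorithms, so they are uniform over algorithms.

### 5.1 Main Challenges and Proof Structure

Let $\eta=k/(2n)$. Let $\mathcal P$ be the law of a vector $u\in\mathbb R^n$ whose coordinates are independently $\mathcal N(0,1/\eta)$ with probability $\eta$, and $0$ otherwise. For a uniform unit vector $v\in\mathbb R^d$, define
$$G[u]=G(I-vv^\top)+uv^\top .$$
This matrix hides a sparse feature, and an arbitrarily small perturbation of that feature makes the regression brittle. We will show that $q$ products cannot distinguish the perturbed matrix from $G$.

The challenge is that adaptive queries feed on each other. A query correlated with $u$ yields an answer correlated with $u$, and nonlinear functions of that answer yield better queries. The first correlation can also arise by luck, when a sparse query hits the support of $u$.

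We bound the likelihood ratio from below by importance sampling. We run the algorithm on the unplanted matrix $G$, and alongside it we build a vector $u$ that explains its answers. This vector lives on a slightly oversized random support, which is thinned at the end. The algorithm never sees the construction, so its queries are independent of the oversized support. That independence lets us control the feedback.

Set
$$\tau=q\ell,\qquad\rho_*=\tau/d,\qquad s=\rho_*/\eta.$$
The hypothesis of Theorem 1.1 implies $k,d=\Omega(\ell^8)$, $q=o(k)$, and
$$qs=O(\ell^{-7}),\qquad\frac{s^2n}{d}=O(\ell^{-6}),\qquad\frac{\tau^2}{d}=O(\ell^{-6}),\qquad n\eta^2s^4=\frac{s^2n}{d}\cdot\frac{\tau^2}{d}=o(1).\tag{5}$$

### 5.2 The Likelihood Ratio

Fix a deterministic algorithm. By orthogonalizing its queries and giving it extra answers, we may assume that it runs for exactly $q$ rounds, each of one of two kinds.

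- In a *left round* ($t\in\mathcal L$), it picks a unit vector $b_t\perp b_1,\dots,b_{t-1}$ and learns $G^\top b_t$. Write the component of this answer orthogonal to $a_1,\dots,a_{t-1}$ as $r_ta_t$, with $\|a_t\|=1$ and $r_t>0$. It then also learns $Ga_t$.
- In a *right round* ($t\in\mathcal R$), it picks a unit vector $a_t\perp a_1,\dots,a_{t-1}$ and learns $Ga_t$. We set $b_t=0$ and $r_t=\sqrt d$.

By induction, the block of $G$ orthogonal to all queried directions stays standard Gaussian given the answers. Also, $G^\top b_j$ lies in the span of $a_1,\dots,a_j$. It follows that $r_t^2\sim\chi^2_{d-t+1}$ in left rounds, and that
$$Ga_t=r_tb_t+\Big(I-\sum_{j\le t}b_jb_j^\top\Big)w_t,\tag{6}$$
where $w_t\sim\mathcal N(0,I_n)$ is independent of everything seen before $Ga_t$. We fill in the unused components of $w_t$ with independent Gaussians and include them in the *transcript*. Chi-square concentration gives
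$$\max_t|r_t^2-d|=O_P(\sqrt{d\ell}).\tag{7}$$

Let $A,B,W$ have columns $a_t,b_t,w_t$. For $\alpha\in\mathbb R^q$, define
$$y_t=\sum_{j\le t}\alpha_jw_j,\qquad\rho_t=\sum_{j\le t}\alpha_j^2,\qquad y=y_q,\qquad\rho=\rho_q,\qquad D'_t=\langle b_t,y-y_{t-1}\rangle .$$
Let $\varphi_\sigma$ be the density of $\mathcal N(0,\sigma I)$ in the dimension of its argument. The density of $q$ coordinates of $v$ is
$$p(\alpha)=\frac{\Gamma(d/2)}{\pi^{q/2}\,\Gamma((d-q)/2)}(1-\rho)^{(d-q-2)/2}.$$

Given $u\in\mathbb R^n$, draw $z_t\sim\mathcal N(0,1)$ independently for $t\in\mathcal R$, and recursively set
$$z_t=\langle b_t,u-y_{t-1}\rangle\quad(t\in\mathcal L),\qquad\alpha_t=z_t/r_t\quad(\text{all }t).\tag{8}$$
Define
$$\Lambda(u)=\mathbb E_{z_{\mathcal R}}\Big[\omega\,\frac{\varphi_{1-\rho}(u-y)}{\varphi_1(u)}\Big],\qquad\omega=\frac{p(\alpha)}{\prod_tr_t\ \prod_{t\in\mathcal R}\varphi_1(z_t)\ \prod_{t\in\mathcal L}\varphi_{1-\rho}(z_t-D'_t)},\tag{9}$$
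where the integrand is zero if $\rho\ge1$. By Fatou's lemma, $\Lambda$ is lower semicontinuous in $u$.

**Claim 5.1.** *Let $u$ be an independent random vector with a density, and let $\mathcal A$ be an event determined by the algorithm's answers. Its probability on input $G[u]$ is $\mathbb E[1_{\mathcal A}\Lambda(u)]$, where the transcript in this expectation comes from $G$.*

*Proof.* The law of $G[u]$ is the conditional law of $G$ given $Gv=u$, and $Gv$ has density $\varphi_1$. By Bayes' rule, it suffices to show that $Gv$ has density $\varphi_1\Lambda$ given the transcript.

Let $\alpha=A^\top v$, which has density $p$. By (6), $\langle b_t,Gv\rangle=r_t\alpha_t+\langle b_t,y_{t-1}\rangle$ for $t\in\mathcal L$. For fixed $\alpha_{\mathcal R}$, this is a triangular change of variables with Jacobian $\prod_{t\in\mathcal L}r_t$, and its inverse is (8).

Given $\alpha$, the component of $Gv$ orthogonal to the $b_t$ is distributed as that of $\mathcal N(y,(1-\rho)I)$. Its density at the corresponding component of $u$ is
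$$\varphi_{1-\rho}(u-y)\Big/\prod_{t\in\mathcal L}\varphi_{1-\rho}(\langle b_t,u-y\rangle),$$
and $\langle b_t,u-y\rangle=z_t-D'_t$. Integrating over $\alpha_t=z_t/r_t$ for $t\in\mathcal R$ gives (9). ∎

The main step is the next claim, which we prove in Sections 5.3–5.6.

**Claim 5.2.** *For $u\sim\mathcal P$ and every event $\mathcal A$ as above, $\mathbb E[1_{\mathcal A}\Lambda(u)]\ge\Pr_G[\mathcal A]-o(1)$.*

### 5.3 A Single Coordinate

In this subsection $y$ is a scalar and $0\le\rho<1$. Let $c=1/\eta-1$, and define
$$\psi_\lambda(y,\rho)=\frac{1}{\sqrt{1+\lambda\rho}}\exp\Big(\frac{\lambda y^2}{2(1+\lambda\rho)}\Big),\qquad m=\frac{y}{\sqrt\eta\,(1+c\rho)},\qquad\varsigma^2=\frac{1-\rho}{1+c\rho}.$$
Completing the square shows that
$$\frac{\varphi_{1-\rho}(u_i-y)}{\varphi_1(u_i)}\,\mathcal P(du_i)=(1-\eta)\psi_{-1}\,\delta_0+\eta\psi_c\,\mathcal N\big(m/\sqrt\eta,\ \varsigma^2/\eta\big),\tag{10}$$
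where $\delta_0$ is the point mass at zero. The total mass and first moment of this measure are
$$\psi=(1-\eta)\psi_{-1}+\eta\psi_c,\qquad f=\frac{y\,\psi_c}{1+c\rho}.$$
By Gaussian convolution on the left side of (10), both keep their expectation under the step $(y,\rho)\mapsto(y+\alpha w,\rho+\alpha^2)$, where $w\sim\mathcal N(0,1)$.

Call $(y,\rho)$ *tame* if $\rho\le\rho_*$ and $y^2\le4\rho_*\ell$. For a vector $y$, we require this of every coordinate. Let $\lambda$ equal $-1$ with probability $1-\eta$, and $c$ otherwise. Then $\psi=\mathbb E\psi_\lambda$, $\mathbb E\lambda=0$ and $\mathbb E\lambda^2=c$. At tame points, $\psi_\lambda=1+\lambda(y^2-\rho)/2+O(\lambda^2\rho_*^2\ell^2)$. Hence
$$\psi_c=1+O(s\ell),\quad\psi=1+O(\eta s^2\ell^2),\quad f=y\,(1+O(s\ell)),\quad m^2=O(s\ell),\quad1-s\le\varsigma^2\le1.\tag{11}$$

Finally, $|\partial_yf|\le e^{2cy^2}$ everywhere. If $(y,\rho)$ is tame and $\rho+\alpha^2\le\rho_*$, the Gaussian Poincaré inequality therefore gives
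$$\operatorname{Var}f(y+\alpha w,\rho+\alpha^2)=O(\alpha^2).\tag{12}$$

From now on these functions act coordinatewise on vectors, and $\Psi=\prod_{i\le n}\psi(y^{(i)},\rho)$, where $y^{(i)}$ is the $i$th coordinate of $y$.

### 5.4 Explaining the Transcript

Let $\bar\eta=\eta(1+s\ell^2)$. Independently of the transcript, draw $g\sim\mathcal N(0,I_q)$ and a set $\bar T\subseteq[n]$ that contains each index independently with probability $\bar\eta$.

Apply Gram–Schmidt to $P_{\bar T}b_1,\dots,P_{\bar T}b_q$ to obtain $\tilde b_1,\dots,\tilde b_q$. Set $\tilde b_t=0$ when $P_{\bar T}b_t$ lies in the span of its predecessors, and let $\tilde B$ have columns $\tilde b_t$. Write
$$\mu_t=\frac{\sqrt\eta}{\bar\eta}\,f(y_t,\rho_t)\in\mathbb R^n.$$
For $t=1,\dots,q$, set
$$\xi_t=g_t+\langle\tilde b_t,\mu_{t-1}\rangle,\qquad z_t=\begin{cases}\xi_t,&t\in\mathcal R,\\ \big\langle b_t,\ \eta^{-1/2}\sum_{j\le t}\xi_j\tilde b_j-y_{t-1}\big\rangle,&t\in\mathcal L,\end{cases}\qquad\alpha_t=z_t/r_t.\tag{13}$$
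The process *halts* at the first $t$ for which $(y_{t-1},\rho_{t-1})$ is not tame or $\rho_{t-1}+z_t^2/r_t^2>\rho_*$. From that round on we use $\alpha_t=0$, while $\xi_t$ and $z_t$ are still defined by (13). Thus $\rho\le\rho_*$ always.

Let $\mathcal G$ be the event that the process never halts and that $(y,\rho)$ is tame. On $\mathcal G$, form $T$ by keeping each $i\in\bar T$ independently with probability
$$\vartheta_i=\frac{\eta\,\psi_c(y^{(i)},\rho)}{\bar\eta\,\psi(y^{(i)},\rho)}.$$
By (11), $\vartheta_i\in[1-2s\ell^2,1]$ for large $n$. Define
$$E=\tilde B^\top(I-\varsigma^2P_T)\tilde B\succeq0,\qquad\zeta=\xi-\tilde B^\top P_Tm,$$
and the importance weight
$$\Xi=1_{\mathcal G}\,1_{\|E\|\le1/2}\cdot\omega\cdot\Psi\cdot\exp\Big(\tfrac12\|g\|^2-\tfrac12\|\zeta\|^2-\zeta^\top E\zeta\Big).\tag{14}$$

**Claim 5.3.** *For every transcript, $\mathbb E_{u\sim\mathcal P}\Lambda(u)\ge\mathbb E_{\bar T,g,T}\,\Xi$.*

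*Proof.* Write $u=x/\sqrt\eta$, with support $T$. By (9) and (10),
$$\mathbb E_{\mathcal P}\Lambda=\mathbb E_{z_{\mathcal R}}\sum_T\int_{\mathbb R^T}\omega\,\Psi\,\Pi_\alpha(T)\,\varphi_{\varsigma^2}(x-m_T)\,dx .$$
Here $\alpha$ is given by (8), and $\Pi_\alpha$ is the product law with inclusion probabilities $\bar\eta\vartheta_i$. Discard the part of the integral where some $(y_t,\rho_t)$ is not tame. On the remainder, $\Pi_\alpha(T)$ is the average over $\bar T$ of the probability that thinning $\bar T$ yields $T$. The law of $\bar T$ does not depend on $\alpha$, so we may move this average outside.

Fix $\bar T\supseteq T$. Put $\xi_t=\langle\tilde b_t,x\rangle$ if $\tilde b_t\ne0$, and $\xi_t=z_t$ if $t\in\mathcal R$. For the remaining $t$, let $\xi_t$ be a dummy standard Gaussian. Since $x$ is supported on $\bar T$,
$$\langle b_t,x\rangle=\Big\langle b_t,\sum_{j\le t}\xi_j\tilde b_j\Big\rangle .$$
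So (8) agrees with the formulas for $z_t$ and $\alpha_t$ in (13). In particular, $\alpha$, $\omega$, $\Psi$, $\vartheta$, $m$ and $\varsigma$ are functions of $\xi$, and the retained region is $\mathcal G$.

Now also discard the region $\|E\|>1/2$, and integrate over the values of $x$ with a given $\xi$. The parameters $m$ and $\varsigma$ are constant on this fibre. The Gaussian factors therefore integrate to the density of $\mathcal N(\tilde B^\top P_Tm,\,I-E)$ at $\xi$. As $\det(I-E)\le1$ and $(I-E)^{-1}\preceq I+2E$, this density is at least
$$(2\pi)^{-q/2}\exp\big(-\tfrac12\|\zeta\|^2-\zeta^\top E\zeta\big).$$

Finally, $g_t$ is $\xi_t$ minus a function of $\xi_1,\dots,\xi_{t-1}$. So the map $\xi\mapsto g$ preserves Lebesgue measure. Changing variables and dividing by $\varphi_1(g)$ gives (14). ∎

Since $\Xi\ge0$, Claim 5.2 follows once we show $\Xi\ge1-o_P(1)$. All probabilities below are over the transcript and $(\bar T,g,T)$ together.

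### 5.5 Bounding the Feedback

Let $D_t=\langle\tilde b_t,\mu_q-\mu_{t-1}\rangle$, so that
$$\xi=g-D+\tilde B^\top\mu_q.\tag{15}$$

**Claim 5.4.** *With high probability, every $(y_t,\rho_t)$ is tame. Moreover $\Psi=1+o_P(1)$, and each of $\|D\|$, $\|D'\|$, $\langle g,D\rangle$ and $\langle z,D'\rangle$ is $o_P(1)$.*

*Proof.* Let $\mathcal F_t$ contain $\bar T$, $g$ and the transcript up to just before $w_t$. Then $\alpha_t$ is $\mathcal F_t$-measurable, $w_t$ is independent of $\mathcal F_t$, and $\sum_t\alpha_t^2\le\rho_*$.

For each coordinate $i$, the maximal inequality for exponential martingales gives $\Pr[\max_t|y_t^{(i)}|>2\sqrt{\rho_*\ell}]\le2n^{-2}$. This proves tameness.

Given $\mathcal F_j$, the increment $\mu_j-\mu_{j-1}$ has independent centered coordinates. By (12), each has variance $O(\alpha_j^2/\eta)$. Orthogonality of martingale increments gives $\mathbb E\|D\|^2=O(qs)$, and likewise $\mathbb E\|D'\|^2\le q\rho_*$. The two inner products are also martingales:
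$$\langle g,D\rangle=\sum_j\Big\langle\sum_{t\le j}g_t\tilde b_t,\ \mu_j-\mu_{j-1}\Big\rangle,\qquad\langle z,D'\rangle=\sum_j\alpha_j\Big\langle\sum_{t\le j}z_tb_t,\ w_j\Big\rangle .$$
The first has second moment $O(s\,\mathbb E\|g\|^2)=O(qs)$. In the second, $\alpha_j\ne0$ implies $\sum_{t\le j}z_t^2\le\rho_*\max_tr_t^2$, so its second moment is $O(\rho_*^2d)=O(\tau^2/d)$. All four bounds vanish by (5).

For $\Psi$, append one more step with $\alpha_{q+1}=\sqrt{\rho_*-\rho}$ and a fresh $w_{q+1}$. For every $\theta\in\mathbb R^n$, the process $\exp(\mathrm i\langle\theta,y_t\rangle+\|\theta\|^2\rho_t/2)$ is a martingale, so $y_{q+1}\sim\mathcal N(0,\rho_*I)$. By Section 5.3, $\Psi$ is a conditional expectation of $\prod_i\psi(y_{q+1}^{(i)},\rho_*)$.

Under $\mathcal N(0,\rho_*)$, we have $\mathbb E\psi_\lambda=1$ and $\mathbb E\psi_\lambda\psi_{\lambda'}=(1-\lambda\lambda'\rho_*^2)^{-1/2}$. So $\mathbb E\Psi=1$. For independent copies $\lambda,\lambda'$, Jensen's inequality gives
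$$\mathbb E\Psi^2\le\big(\mathbb E(1-\lambda\lambda'\rho_*^2)^{-1/2}\big)^n\le(1+c^2\rho_*^4)^n\le\exp(n\eta^2s^4)=1+o(1).$$
Here we used $(1-x)^{-1/2}\le1+x/2+x^2$ for $|x|\le1/2$. ∎

The next claim is where the exponent $3/2$ enters.

**Claim 5.5.** *The event $\mathcal G$ holds with high probability.*

*Proof.* By Claim 5.4 and (7), it suffices to show $\|z\|^2=o_P(\tau)$. Right rounds contribute at most $\|g\|^2=O_P(q)$.

For left rounds, note that $\langle b_t,\tilde b_j\rangle=0$ for $j>t$, and that $B^\top\tilde B\tilde B^\top=B^\top P_{\bar T}$. Together with (13) and (15), this gives
$$z_{\mathcal L}=\underbrace{\eta^{-1/2}B^\top\tilde B(g-D)}_{\text{chance correlation}}+\underbrace{B^\top(P_{\bar T}/\bar\eta-I)W\alpha}_{\text{linear feedback}}+\underbrace{\bar\eta^{-1}B^\top P_{\bar T}\big(f(y,\rho)-y\big)}_{\text{nonlinear feedback}}+D'.$$
We bound the three labelled terms, using the independence of $(B,W)$, $\bar T$ and $g$.

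*Chance correlation.* We have $\mathbb E\|B^\top\tilde B\|_F^2=\mathbb E\|P_{\bar T}B\|_F^2\le\bar\eta q$. Since $g$ is independent of this matrix and $\|D\|=o_P(1)$, the first term has squared norm $O_P(q)$.

*Linear feedback.* Given the transcript, each entry of $B^\top(P_{\bar T}/\bar\eta-I)W$ is centered, with variance at most $\eta^{-1}\max_{i,t}W_{it}^2=O_P(\ell/\eta)$. Bound the operator norm by the Frobenius norm, and use $\|\alpha\|^2\le\rho_*$. The second term then has squared norm $O_P(q^2s\ell)=o_P(q)$.

*Nonlinear feedback.* At tame points, (11) gives $\|f(y,\rho)-y\|_\infty^2=O(\rho_*s^2\ell^3)$. Let $B_i\in\mathbb R^q$ be the rows of $B$, and let $\epsilon_i$ be independent random signs. Symmetrization and the contraction principle [LT91, Chapter 4] give
$$\mathbb E_{\bar T}\sup_{\|\theta\|\le1}\sum_{i\in\bar T}|\langle B_i,\theta\rangle|\le\bar\eta\sqrt n+2\,\mathbb E\Big\|\sum_{i\in\bar T}\epsilon_iB_i\Big\|\le\bar\eta\sqrt n+2\sqrt{\bar\eta q}\le3\bar\eta\sqrt n .$$
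The supremum is the $\ell_\infty\to\ell_2$ norm of $B^\top P_{\bar T}$. So by (5), the third term has squared norm
$$O_P(n\rho_*s^2\ell^3)=O_P\Big(\tau\ell^3\cdot\frac{s^2n}{d}\Big)=o_P(\tau).$$

Since $q=o(\tau)$ and $\|D'\|=o_P(1)$, the claim follows. ∎

### 5.6 Proof of Claim 5.2

We work on $\mathcal G$. Claim 5.4 handles $\Psi$, so it remains to treat the other factors of (14).

**The Factor $\omega$.** By Stirling's formula and $\rho\le\rho_*$,
$$p(\alpha)=(d/2\pi)^{q/2}\exp\big(-d\rho/2+O(\tau^2/d)\big).$$
Substitute this into (9), and use $(z_t-D'_t)^2/(1-\rho)\ge z_t^2-2z_tD'_t$ and $z_t=r_t\alpha_t$. We obtain
$$\log\omega\ge\frac12\sum_t(r_t^2-d)\alpha_t^2-\sum_t\log\frac{r_t}{\sqrt d}-\langle z,D'\rangle-O(\tau^2/d).$$
By (7), both sums are $O_P(\tau\sqrt{\ell/d})$. So (5) and Claim 5.4 give $\omega\ge1-o_P(1)$.

**The Gaussian Factor.** Averaging over the thinning, (11) gives
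$$\mathbb E_TE=\tilde B^\top\operatorname{diag}(1-\varsigma^2\vartheta_i)\tilde B\preceq O(s\ell^2)\,I.$$
Hence $\operatorname{tr}E$ and $g^\top Eg$ are both $O_P(qs\ell^2)=o_P(1)$. In particular, $\|E\|\le1/2$ with high probability.

By (15), $\zeta=g-D+D''$, where $D''=\tilde B^\top(\mu_q-P_Tm)$. For $i\in\bar T$, the $i$th coordinate of $P_Tm$ has mean $\vartheta_im_i=\mu_q^{(i)}/\psi(y^{(i)},\rho)$ and variance at most $2s\ell^2m_i^2$. Adding the squared bias and the variance, and using (11) and (5), we get
$$\mathbb E_T\|D''\|^2=O\big(n\cdot s\ell\cdot\eta^2s^4\ell^4+qs^2\ell^3\big)=o(1/q).$$
So $\|D''\|$ and $\langle g,D''\rangle$ are $o_P(1)$. Combined with Claim 5.4, this gives $\|\zeta\|^2=\|g\|^2+o_P(1)$. Finally,
$$\zeta^\top E\zeta\le2g^\top Eg+2\|D''-D\|^2=o_P(1).$$

Thus $\Xi\ge1-o_P(1)$. By Claim 5.3, $\mathbb E[1_{\mathcal A}\Lambda(u)]\ge\mathbb E[1_{\mathcal A}\Xi]\ge\Pr_G[\mathcal A]-o(1)$. ∎

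### 5.7 Proof of Theorem 1.1

Suppose that a sound auditor returns $U<\infty$ with probability $p_0$ on standard Gaussian data.

Draw $u\sim\mathcal P$. With high probability $1\le|\operatorname{supp}u|\le k$, and then $(X^{(1)}\mid G[u])$ has full rank almost surely. Choose $K=K(n)>0$ large enough that both of the following hold:

- on standard Gaussian data, $\Pr[U\le K]\ge p_0-o(1)$;
- with high probability, the first coefficient in the regression of $Y$ on $(X^{(1)}\mid G[u])$ exceeds $-K$.

For an independent $g'\sim\mathcal N(0,I_n)$, let
$$u^\varepsilon=u+\varepsilon\,(Y+3KX^{(1)})+\varepsilon^2g',\qquad X^\varepsilon=(X^{(1)}\mid G[u^\varepsilon]).$$
We let $\varepsilon\to0$ with $n$ fixed.

**The Auditor Accepts $X^\varepsilon$.** Condition on $X^{(1)}$, $Y$ and the auditor's coins. The auditor becomes deterministic and $u^\varepsilon$ has a density, so Claim 5.1 applies to the event $U\le K$. By lower semicontinuity of $\Lambda$, Fatou's lemma and Claim 5.2,
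$$\liminf_{\varepsilon\to0}\Pr[U\le K\text{ on }X^\varepsilon]\ge\mathbb E[1_{U\le K}\Lambda(u)]\ge p_0-o(1).$$

**The Dataset $X^\varepsilon$ Is Brittle.** Remove $k$ samples that include the support of $u$. On the retained set $S$, the controls span the same space as
$$\{G_Sa:a\perp v\}\quad\text{together with}\quad(Y+3KX^{(1)}+\varepsilon g')_S .$$
At $\varepsilon=0$, this space has dimension $d$ and does not contain $X^{(1)}_S$, almost surely. It fits $Y_S$ exactly when the first coefficient is $-3K$. So the first coefficient of $\beta_S$ tends to $-3K$.

With high probability, the first coefficient on the full data tends to a limit above $-K$. Hence $\liminf_{\varepsilon\to0}\Pr[\Delta_k>K]\ge1-o(1)$.

For small enough $\varepsilon$, the auditor therefore returns $U<\Delta_k$ on the random input $(X^\varepsilon,Y)$ with probability at least $p_0-o(1)$. Soundness forces $p_0\le1/3+o(1)$. ∎

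**Deterministic Auditors.** Suppose that a sound deterministic auditor uses fewer products than $G$ has columns. Then there is a unit vector $v$ orthogonal to all the $a_t$. By (6), for any $u$ some $a$ in their span satisfies $B^\top Ga=B^\top u$. The matrix
$$G+(u-Ga-Gv)v^\top$$
gives the same answers as $G$, and it maps $a+v$ to $u$.

Take $u=e_1+\varepsilon(Y+3KX^{(1)})$, where $e_1$ indicates the first sample. Removing that sample makes the first coefficient exactly $-3K$. As $\varepsilon\to0$, the coefficient on the full data tends to a limit that does not depend on $K$. So $\Delta_1$ is unbounded among the inputs consistent with the answers, and the auditor must return $U=+\infty$ almost surely.
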